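# SHARP GRADIENT BOUNDS FOR PADÉ EXPONENTIAL NEURAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Padé exponential neural operator of Gupta et al. (2022) learns the solution map of an initial value problem by applying one trainable operator $\mathcal L$ over a recurrent horizon $n=p+q$. For linear $\mathcal L$, its gradients are known to be at most a multiple of $\exp\|\mathcal L\|$. We determine how large they can actually be. We find the exact worst case for every $(p,q)$ and show that it also holds for non-linear $\mathcal L$. For linear $\mathcal L$ with any prescribed numerical range, we find the worst case up to absolute constants. We also replace $\|\mathcal L\|$ in the exponent by the size of the symmetric part of $\mathcal L$ plus $e\|\mathcal L\|^2/(2(n-1))$, where $e/2$ is optimal. For skew-symmetric operators and comparable degrees, the gradients stay bounded precisely when $n\gtrsim\|\mathcal L\|^2$. Finally, when the Padé denominator is inverted exactly, $\mathcal L$ is dissipative and $q\in\{p,p+1\}$, the exponential factor is replaced by the sharp constant $1$.

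## 1 INTRODUCTION

Operator exponentials describe the time-evolution of linear initial value problems (IVPs), which makes them natural building blocks for learned solvers. Discretized differential operators have large norms: a third derivative on a grid of $M$ points has norm of order $M^3$. Its exponential is nevertheless an isometry. A useful training guarantee should therefore take the structure of the operator into account.

**Padé Neural Operators** Gupta et al. (2022) evaluate the two polynomials of the $[p/q]$ Padé approximant by recurrent networks with shared weights, and put a ReLU layer in place of the inversion. Recurrence can make gradients explode (Pascanu et al., 2013). Their Theorem 1 bounds the gradients by multiples of $\exp\|\mathcal L\|$ at every horizon, and we know of no later improvement for this model. The theorem assumes that $\mathcal L$ is linear, whereas their Navier–Stokes model uses a ReLU network for $\mathcal L$. It has no accompanying lower bound, and it does not distinguish oscillation from growth.

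**Functions of Operators** Up to an absolute constant, $\|f(\mathcal L)\|$ is at most the maximum of $|f|$ on the numerical range (Crouzeix & Palencia, 2017; Lorist & Schwenninger, 2026). Crouzeix & Kressner (2020) proved the corresponding result for the Fréchet derivative in the Frobenius norm. The Frobenius norm of a convolution grows with the resolution, so neural operators require the operator norm. In that norm the inequality is false for general polynomials (Appendix A).

**Padé Approximation** Our strategy is to use the special structure of the Padé polynomials. They are averages of powers of $I+\mathcal L/t$, they solve a second-order differential equation, and their zeros can be localized.

**Our Contributions** (*i*) We extend the gradient bounds to non-linear operators and obtain the exact constants (Theorem 1). (*ii*) We prove an explicit bound in which the skew-symmetric part of $\mathcal L$ is damped by the horizon (Theorem 2). (*iii*) We prove the operator-norm form of the Crouzeix–Kressner inequality for Padé polynomials, uniformly in the degrees, and deduce matching upper and lower gradient bounds for every numerical range (Theorem 3). (*iv*) We locate the transition to gradient explosion for skew-symmetric operators (Corollary 1). (*v*) For every A-stable Padé approximant with exact inversion, we prove a bound on dissipative operators that is uniform in the norm, the degrees and the dimension (Theorem 4). Each of Theorems 1 and 2 implies the theorem of Gupta et al. (2022).

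## 2 GRADIENTS OF THE PADÉ EXPONENTIAL MODEL

Section 2.1 fixes the model. Sections 2.2 and 2.3 treat non-linear and linear operators in this model, and Section 2.4 treats exact inversion.

### 2.1 Padé Exponential Model

Let $p,q\ge1$ and $n=p+q$. The $[p/q]$ Padé approximant of $e^z$ is $A/B$, where

$$A(z)=A_{pq}(z)=\sum_{j=0}^p a_jz^j,\quad a_j=\binom pj\frac{(n-j)!}{n!},\qquad B(z)=\sum_{j=0}^q b_jz^j=C(-z),\quad C=A_{qp}.\tag{1}$$

Thus $A(z)=e^zB(z)+O(z^{n+1})$. Given $\mathcal L=\mathcal L_\theta:\mathbb R^d\to\mathbb R^d$, $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, the Padé network is

$$y=A(\mathcal L)v,\qquad v=\sigma\big(WB(\mathcal L)x+b\big).\tag{2}$$

Powers of $\mathcal L$ are compositions, and $\sigma$ is the ReLU. Our upper bounds use only that $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

**Notation** Vector norms are Euclidean and matrix norms are spectral. We set

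$$\Big\|\frac{\partial y}{\partial\theta}\Big\|=\limsup_{\theta'\to\theta}\frac{\|y(\theta')-y(\theta)\|}{\|\theta'-\theta\|},$$

and likewise for $W$ and $b$. This is defined everywhere and equals the norm of the derivative where the derivative exists. Linear operators are assumed differentiable in $\theta\in\mathbb R^{n_\theta}$, with sensitivity

$$\Lambda=\max_{\|g\|=1}\Big\|\sum_jg_j\frac{\partial\mathcal L}{\partial\theta_j}\Big\|\ \le\ \Lambda_2=\Big(\sum_j\Big\|\frac{\partial\mathcal L}{\partial\theta_j}\Big\|^2\Big)^{1/2}.$$

The numerical range is $\operatorname{Num}(\mathcal L)=\{u^*\mathcal Lu:u\in\mathbb C^d,\|u\|=1\}$. We write $|f|_K=\max_K|f|$, and $\|Df(\mathcal L)\|$ for the maximum of $\|\frac{d}{dt}f(\mathcal L+tE)|_{t=0}\|$ over $\|E\|\le1$.

**Gradient Problem** For linear $\mathcal L$, Theorem 1 of Gupta et al. (2022) states that, at points of differentiability,

$$\Big\|\frac{\partial y}{\partial\theta}\Big\|\le\Lambda_2e^{\|\mathcal L\|}\big(\|W\|\|x\|+\|b\|\big),\quad\Big\|\frac{\partial y}{\partial W}\Big\|\le e^{\|\mathcal L\|}\|x\|,\quad\Big\|\frac{\partial y}{\partial b}\Big\|\le e^{p\|\mathcal L\|/n}.\tag{3}$$

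We seek the true worst-case size of these three quantities.

### 2.2 Non-Linear Operators

Assume that, for some $R,\Lambda,\kappa\ge0$, the map $\mathcal L_\theta$ is $R$-Lipschitz and

$$\|\mathcal L_\theta(0)\|\le(R-1)\kappa,\qquad\|\mathcal L_{\theta'}(u)-\mathcal L_\theta(u)\|\le(\Lambda+o(1))\|\theta'-\theta\|\,(\|u\|+\kappa),\tag{4}$$

uniformly in $u$ as $\theta'\to\theta$. Linear operators satisfy this with $R=\|\mathcal L\|$ and $\kappa=0$. Bias-free ReLU networks also have $\kappa=0$. ReLU networks with biases satisfy it for any Lipschitz bound $R>1$ and a sufficiently large $\kappa$.

**Theorem 1.** *Under these assumptions, the network (2) satisfies*

$$\begin{gathered}\Big\|\frac{\partial y}{\partial\theta}\Big\|\le\Lambda\Big[(AC)'(R)\,\|W\|(\|x\|+\kappa)+A'(R)(\|b\|+\kappa)\Big],\\ \Big\|\frac{\partial y}{\partial W}\Big\|\le A(R)C(R)(\|x\|+\kappa),\qquad\Big\|\frac{\partial y}{\partial b}\Big\|\le A(R).\end{gathered}\tag{5}$$

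*For $\kappa=0$, all $p,q$, and all prescribed positive values of $R,\Lambda,\|W\|,\|x\|,\|b\|$, each right-hand side is the exact supremum of the left-hand side. This is already so for linear operators on $\mathbb R^4$ at points of differentiability.*

The proof is in Appendix C. By eq. (12) below, (5) implies (3). At a fixed horizon, the worst-case growth in $R$ is thus polynomial, of degree at most $n$.

### 2.3 Linear Operators

The operators that make Theorem 1 sharp have eigenvalues $\pm R$. Other operators can have much smaller gradients.

**Theorem 2.** *Let $\mathcal L$ be linear, with $\|\mathcal L\|\le R$ and $-\alpha_-I\preceq\frac12(\mathcal L+\mathcal L^T)\preceq\alpha_+I$, where $\alpha_\pm\ge0$. Put*

$$\omega_\pm=\min\Big\{R,\ \alpha_\pm+\frac e2\,\frac{R^2}{n-1}\Big\},\qquad\omega=\frac{p\,\omega_++q\,\omega_-}{n}.$$

*Then the network (2) satisfies*

$$\Big\|\frac{\partial y}{\partial\theta}\Big\|\le\Lambda\Big[e^{\omega}\|W\|\|x\|+\frac pn e^{p\omega_+/n}\|b\|\Big],\quad\Big\|\frac{\partial y}{\partial W}\Big\|\le e^{\omega}\|x\|,\quad\Big\|\frac{\partial y}{\partial b}\Big\|\le e^{p\omega_+/n}.\tag{6}$$

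*The statement is false if $e/2$ is replaced by any smaller constant.*

The proof is in Appendix D. Since $\omega_\pm\le R$, this also implies (3).

The next result is two-sided at every horizon. Fix a non-empty compact convex set $K\subset\mathbb C$, symmetric about the real axis, and numbers $\Lambda,w,\xi,\beta>0$. Let $G_\theta,G_W,G_b$ be the suprema of the three gradient norms over all dimensions and all networks (2) with $\mathcal L$ linear of sensitivity at most $\Lambda$, and

$$\operatorname{Num}(\mathcal L)\subset K,\qquad\|W\|\le w,\qquad\|x\|\le\xi,\qquad\|b\|\le\beta.$$

**Theorem 3.** *There is an absolute constant $c_0$ such that, for all $p,q$ and all square matrices $\mathcal L$,*

$$\|DA_{pq}(\mathcal L)\|\le c_0\,|A_{pq}'|_{\operatorname{Num}(\mathcal L)}.\tag{7}$$

*Moreover, with $\chi=1+\sqrt2$ and $\Phi=\Lambda\big[(|A'|_K|B|_K+|A|_K|B'|_K)\,w\xi+|A'|_K\,\beta\big]$,*

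$$\frac12\le\frac{G_\theta}{\Phi}\le\chi c_0,\qquad1\le\frac{G_W}{|A|_K|B|_K\,\xi}\le\chi^2,\qquad1\le\frac{G_b}{|A|_K}\le\chi.\tag{8}$$

The proof is in Appendix E. Four scalar maxima therefore determine the worst-case gradients, with constants independent of $K$, the degrees and the resolution. The proof gives $c_0=10^9\chi$, which we have not tried to optimize, so Theorems 1 and 2 are the ones to use for numerical bounds on $\partial y/\partial\theta$.

### 2.4 Exact Inversion

The network (2) was designed to emulate $r(\mathcal L)=B(\mathcal L)^{-1}A(\mathcal L)$. At the cost of a linear solve, one can use $r(\mathcal L)$ itself. Call $\mathcal L$ *dissipative* if $\mathcal L+\mathcal L^T\preceq0$. The approximant $r$ is A-stable exactly when $p\le q\le p+2$ (Appendix A).

**Theorem 4.** *Let $\lambda_{pq}=1$ if $q\in\{p,p+1\}$, and $\lambda_{pq}=1+2^{-q}/(q-1)$ if $q=p+2$. In these cases, all dissipative matrices $\mathcal L,\mathcal M$ satisfy*

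$$\|r(\mathcal L)-r(\mathcal M)\|\le\lambda_{pq}\|\mathcal L-\mathcal M\|,\qquad\|Dr(\mathcal L)\|\le\lambda_{pq}.\tag{9}$$

*The best constant equals $1$ for $q\in\{p,p+1\}$ and exceeds $1$ for $q=p+2$. In particular, the layer $y=r(\mathcal L)\sigma(Wx+b)$ satisfies*

$$\Big\|\frac{\partial y}{\partial\theta}\Big\|\le\lambda_{pq}\Lambda\big(\|W\|\|x\|+\|b\|\big),\qquad\Big\|\frac{\partial y}{\partial W}\Big\|\le\|x\|,\qquad\Big\|\frac{\partial y}{\partial b}\Big\|\le1.\tag{10}$$

The proof is in Appendix F. Theorem 3 with $K=[-R,0]$ shows that the inversion-free network (2) has no such norm-independent bound.

## 3 EXAMPLES

### 3.1 Extremal Networks

One family gives the lower bounds in Theorems 1–3. Identify $\mathbb R^4$ with $\mathbb C^2$, so that $\sigma$ acts on real and imaginary parts. Take $z_1,z_2\in\mathbb C$, unimodular numbers $\eta_0,\eta_1,\eta_2$, and $0<\varepsilon<\beta$. Put $\nu=e^{i\pi/4}$ and $\beta_\varepsilon=(\beta^2-\varepsilon^2)^{1/2}$. For $\theta\in\mathbb R$, define

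$$\mathcal L_\theta=\operatorname{diag}(z_1+\Lambda\eta_1\theta,\ z_2+\Lambda\eta_2\theta),\quad W(u_1,u_2)=(w\eta_0u_2,0),\quad x=(0,\xi),\quad b=(\beta_\varepsilon\nu,-\varepsilon\nu).$$

As a real matrix, $\mathcal L_0$ is normal with eigenvalues $z_1,\bar z_1,z_2,\bar z_2$. Its numerical range is their convex hull.

Choose $\eta_0$ with $\eta_0B(z_2)=|B(z_2)|\nu$. At $\theta=0$, the argument of $\sigma$ has two positive coordinates followed by two negative ones. Nearby, $\sigma$ is the projection onto the first complex coordinate. The network is therefore smooth there, and

$$y=\Big(A(z_1+\Lambda\eta_1\theta)\big[w\xi\eta_0B(z_2+\Lambda\eta_2\theta)+\beta_\varepsilon\nu\big],\ 0\Big).$$

Choose $\eta_1,\eta_2$ so that the two terms of the product rule have the same phase. For $W$ and $b$, use increments with values in the first complex coordinate. At $\theta=0$ we obtain

$$\begin{gathered}\Big\|\frac{\partial y}{\partial\theta}\Big\|=\Lambda|A'(z_1)|\big(w\xi|B(z_2)|+\beta_\varepsilon\big)+\Lambda w\xi|A(z_1)||B'(z_2)|,\\ \Big\|\frac{\partial y}{\partial W}\Big\|=|A(z_1)||B(z_2)|\,\xi,\qquad\Big\|\frac{\partial y}{\partial b}\Big\|=|A(z_1)|.\end{gathered}\tag{11}$$

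### 3.2 Dispersive and Diffusive Operators

The linear part of the Korteweg–de Vries equation is skew-symmetric. Let $\Gamma_{pq}(R)$ be the supremum of $\|\partial y/\partial W\|$ over networks (2) with $\mathcal L^T=-\mathcal L$, $\|\mathcal L\|\le R$ and $\|x\|\le1$.

**Corollary 1.** *If $n\to\infty$, $p/n\to\tau\in(0,1)$ and $R^2/n\to\lambda\in[0,\infty]$, then $\Gamma_{pq}(R)\to\exp\big(\tau(1-\tau)\lambda\big)$.*

The proof is in Appendix E. Table 1 gives values at $R=20$. The degrees $(5,6)$ are those of the 1D models of Gupta et al. (2022). For the two classes of normal operators, eqs. (11) and (16) show that the exact value is $|A|_K|B|_K$.

| Operators | $(p,q)$ | Bound (3) | Worst case |
|---|---|---|---|
| Non-linear, $\mathcal L(0)=0$ | $(5,6)$ | not covered | $3.1\times10^5$ |
| Linear | $(5,6)$ | $4.9\times10^8$ | $3.1\times10^5$ |
| Skew-symmetric | $(5,6)$ | $4.9\times10^8$ | $1.4\times10^4$ |
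| Symmetric, dissipative | $(5,6)$ | $4.9\times10^8$ | $9.9\times10^3$ |
| Skew-symmetric | $(100,100)$ | $4.9\times10^8$ | below $16$, by Theorem 2 |

Table 1: The gradient $\|\partial y/\partial W\|$ for $\|x\|\le1$ and $R=20$, rounded.

## 4 ABLATION OF THE LINEARITY HYPOTHESIS

Theorem 2 does not extend to non-linear dissipative maps. On $\mathbb R$, let $\mathcal L(u)=-Ru$ for $u\ge0$ and $\mathcal L(u)=-Ru/4$ for $u<0$. This map is decreasing, which corresponds to $\alpha_+=0$. For $u>0$, its $j$-th iterate is $(R/2)^ju$ for even $j$ and $-2(R/2)^ju$ for odd $j$.

Take $W=0$, $b=1$ and $p=q\to\infty$. Since $a_j\le2^{-j}/j!$ and $a_j\to2^{-j}/j!$,

$$\frac{\partial y}{\partial b}\longrightarrow\cosh(R/4)-2\sinh(R/4).$$

This is exponentially large in $R$, whereas the last bound in (6) tends to $1$.

## 5 FUTURE DIRECTIONS AND CONCLUSION

We have determined the worst-case gradients of the Padé network exactly under a Lipschitz constraint, and up to absolute constants under every numerical range constraint. A longer horizon suppresses the effect of the skew-symmetric part of a linear operator. Exact inversion removes the dependence on the norm for dissipative operators. We have not found the best constant in (7), or the best constant in (9) for $q=p+2$. The gradients met along actual training trajectories also remain to be studied.

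## REFERENCES

A. B. Aleksandrov. Operator Lipschitz functions and model spaces. *Journal of Mathematical Sciences*, 202, 2014.

W. N. Bailey. Products of generalized hypergeometric series. *Proceedings of the London Mathematical Society (2)*, 28, 1928.

M. Crouzeix and D. Kressner. A bivariate extension of the Crouzeix–Palencia result with an application to Fréchet derivatives of matrix functions. arXiv:2007.09784, 2020.

M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38:649–655, 2017.

S. Darlington. Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *Journal of Mathematics and Physics*, 18, 1939.

M. Egert and J. Rozendaal. Convergence of subdiagonal Padé approximations of $C_0$-semigroups. arXiv:1210.8408, 2012.

A. Gomilko and Y. Tomilov. Rational approximation of operator semigroups via the $\mathcal B$-calculus. arXiv:2403.14411, 2024.

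G. Gupta, X. Xiao, R. Balan, and P. Bogdan. Non-linear operator approximations for initial value problems. In *ICLR*, 2022.

E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 2nd edition, 1996.

T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. *Proceedings of the Japan Academy*, 49, 1973.

E. Lorist and F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

S. Maier, N. Marheineke, and A. Frommer. Energy-preserving iteration schemes for Gauss collocation integrators. arXiv:2504.10211, 2025.

R. Pascanu, T. Mikolov, and Y. Bengio. On the difficulty of training recurrent neural networks. In *ICML*, 2013.

V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

E. B. Saff and R. S. Varga. On the zeros and poles of Padé approximants to $e^z$. II. In *Padé and Rational Approximation*. Academic Press, 1977.

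F. Scardino. On a positivity conjecture of Fasi and Higham for Padé approximants to the matrix exponential. arXiv:2610.39051, 2026.

W. E. Thomson. Delay networks having maximally flat frequency characteristics. *Proceedings of the IEE, Part III*, 96, 1949.

## A RELATED WORK

**Derivative Bounds** Crouzeix & Kressner (2020, Corollary 5.1) bound the Frobenius-induced norm of $Df(\mathcal L)$ by $(1+\sqrt2)^2|f'|_{\operatorname{Num}(\mathcal L)}$. If an operator-norm version held for all polynomials, integration and polynomial approximation would make $t\mapsto|t|$ operator Lipschitz, contrary to Kato (1973). Thus (7) depends on the structure of the Padé polynomials.

**Rational Approximants** For $q=p+1$, scalar bounds on $r'$ appear in Egert & Rozendaal (2012, Lemma 3.1) and in Gomilko & Tomilov (2024), who note that $r'$ is itself A-stable. Scalar bounds alone do not control non-commuting perturbations in the operator norm. Maier et al. (2025, Theorem 3) prove that each diagonal approximant is globally Lipschitz on skew-adjoint matrices.

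Our proof of Theorem 4 combines three existing ideas: the use of model spaces for operator Lipschitz estimates of inner functions (Aleksandrov, 2014), the lossless embedding of Darlington (1939), and the maximally flat delay of Thomson (1949). For $p=q$ the function $r$ is inner, and the result essentially follows from the first and third. The new content of Theorem 4 is in the two subdiagonal cases.

**Quoted Results** The proofs use the following.

* **(Q1)** $\|f(\mathcal L)\|\le\chi|f|_{\operatorname{Num}(\mathcal L)}$ for every polynomial $f$ and complex square matrix $\mathcal L$, with $\chi=1+\sqrt2$ (Crouzeix & Palencia, 2017). The solution of Crouzeix's conjecture by Lorist & Schwenninger (2026), and independently by Jin as reported there, allows $\chi=2$ throughout.
* **(Q2)** $r$ is A-stable, meaning $|r|\le1$ on $\operatorname{Re}z\le0$, if and only if $p\le q\le p+2$. In that case $B$ has no zero in this half-plane (Hairer & Wanner, 1996, Section IV.4).
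* **(Q3)** If $\mathcal L$ is dissipative and $\Psi$ is a matrix-valued rational function bounded on $\operatorname{Re}z\le0$, then the block matrix $\Psi(\mathcal L)$ has norm at most $\sup_{t\in\mathbb R}\|\Psi(it)\|$. This is the matrix-valued von Neumann inequality (Paulsen, 2002), applied to the Cayley transform.
* **(Q4)** Ramanujan's formula (Bailey, 1928): ${}_1F_1(a;c;z)\,{}_1F_1(a;c;-z)={}_2F_3\big(a,c-a;c,\frac c2,\frac{c+1}2;\frac{z^2}4\big)$.

## B PADÉ POLYNOMIALS

As observed by Gupta et al. (2022), $a_j\le(p/n)^j/j!$. Hence, for $R\ge0$,

$$A(R)\le e^{pR/n},\qquad A'(R)\le\tfrac pn\,e^{pR/n},\tag{12}$$

and the same holds for $C$ with $q$ in place of $p$. The following classical identities are checked by comparing coefficients:

$$A(z)=\frac1{n!}\int_0^\infty t^q(t+z)^pe^{-t}\,dt,\qquad A_{pq}'=\frac pnA_{p-1,q},\tag{13}$$

$$zA^{(j+2)}-(z+n-j)A^{(j+1)}+(p-j)A^{(j)}=0\qquad(j\ge0).\tag{14}$$

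Indeed, (14) for $j=0$ is the relation $(k+1)(n-k)a_{k+1}=(p-k)a_k$, and the other cases follow by differentiation.

We need two zero bounds that are uniform in $p,q$. Saff & Varga (1977) give an asymptotically larger zero-free disc, and Scardino (2026) studies the clustering of zeros when one degree is fixed.

**Lemma 1.** *Every zero $\zeta$ of $A_{pq}$ satisfies*

$$|\zeta|>(n+1)/4,\qquad|\zeta+n|\le5\sqrt{pn}.\tag{15}$$

*Proof.* Let $T(z)=\sum_{j\le n}z^j/j!$. For $|z|\le(n+1)/4$,

$$|1-e^{-z}T(z)|=\Big|\frac1{n!}\int_0^zt^ne^{-t}dt\Big|\le\frac{|z|^{n+1}e^{|z|}}{(n+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{n+1}<1.$$

So the zeros of $z^nT(1/z)$ lie in $|z|<4/(n+1)$. The $q$-th derivative of this polynomial is $\frac{n!}{p!}z^pA(1/z)$, and the Gauss–Lucas theorem gives the first bound.

For the second, put $\lambda=2\sqrt{n/p}\ge2$ and $u_j=\lambda^jA^{(j)}(\zeta)$. Then $u_0=u_{p+1}=0$ and $u_p\ne0$. Choose $0\le j<p$ with $|u_{j+1}|$ maximal. Eq. (14) gives $|\zeta+n-j|\le|\zeta|/\lambda+(p-j)\lambda$. Therefore

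$$|\zeta+n|\le\frac{|\zeta+n|+n}{\lambda}+p\lambda\le\frac12|\zeta+n|+\frac52\sqrt{pn}.\qquad\square$$

**Chain Rule** Let $\mathcal L$ be linear, and mark perturbed quantities with a tilde. We have $\tilde y-y=(A(\tilde{\mathcal L})-A(\mathcal L))\tilde v+A(\mathcal L)(\tilde v-v)$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,

$$\begin{gathered}\Big\|\frac{\partial y}{\partial\theta}\Big\|\le\Lambda\|DA(\mathcal L)\|\big(\|B(\mathcal L)\|\|W\|\|x\|+\|b\|\big)+\Lambda\|A(\mathcal L)\|\|DB(\mathcal L)\|\|W\|\|x\|,\\ \Big\|\frac{\partial y}{\partial W}\Big\|\le\|A(\mathcal L)\|\|B(\mathcal L)\|\|x\|,\qquad\Big\|\frac{\partial y}{\partial b}\Big\|\le\|A(\mathcal L)\|.\end{gathered}\tag{16}$$

## C PROOF OF THEOREM 1

Put $N(u)=\|u\|+\kappa$, $\tilde{\mathcal L}=\mathcal L_{\theta'}$ and $\eta=(\Lambda+o(1))\|\theta'-\theta\|$. By (4), $N(\mathcal Lu)\le RN(u)$ and $N(\tilde{\mathcal L}u)\le(R+\eta)N(u)$. Also,

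$$\|\tilde{\mathcal L}^{j+1}u-\mathcal L^{j+1}u\|\le\eta N(\tilde{\mathcal L}^ju)+R\|\tilde{\mathcal L}^ju-\mathcal L^ju\|.$$

By induction, $\|\tilde{\mathcal L}^ju-\mathcal L^ju\|\le((R+\eta)^j-R^j)N(u)$. Summing against $|b_j|$ gives

$$\|\tilde v-v\|\le\|W\|\big(C(R+\eta)-C(R)\big)N(x),\qquad N(\tilde v)\le\|W\|C(R+\eta)N(x)+N(b).$$

The map $A(\mathcal L)$ is $A(R)$-Lipschitz, so summing against $a_j$ gives

$$\|\tilde y-y\|\le\big(A(R+\eta)-A(R)\big)N(\tilde v)+A(R)\|\tilde v-v\|.$$

Divide by $\|\theta'-\theta\|$ and let $\theta'\to\theta$ to obtain the first bound. The other two follow from the same Lipschitz bound and $\|B(\mathcal L)x\|\le C(R)N(x)$.

For exactness, take $z_1=R$ and $z_2=-R$ in (11), and let $\varepsilon\to0$. □

## D PROOF OF THEOREM 2

**Lemma 2.** *Let $I_m(s)=\frac1{m!}\int_0^\infty(u^2+2s)^{m/2}e^{-u}du$. Then $I_m(s)\le\exp(es/m)$ for all integers $m\ge2$ and all $s\ge0$.*

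*Proof.* We have $I_m(0)=1$, $I_0\equiv1$ and $I_m'=I_{m-2}/(m-1)$. Let $l=\lfloor m/2\rfloor$ and $d_k=(m-1)(m-3)\cdots(m-2k+1)$. Then $I_m^{(k)}=I_{m-2k}/d_k$ for $0\le k\le l$.

If $m=2l$, concavity of the logarithm gives

$$\log d_l=\sum_{i=1}^l\log(2i-1)\ge\frac12\int_0^m\log t\,dt=l\log(m/e).$$

Hence $I_m^{(l)}\le(e/m)^l$.

If $m=2l+1$, Stirling's lower bound gives

$$d_l=2^ll!\ge\sqrt{2\pi l}\,(2l/e)^l\ge\sqrt{2\pi l/e}\,(m/e)^l\ge\tfrac32\sqrt l\,(m/e)^l.$$

Since $m\le3l$, we also have

$$I_1(s)\le1+\sqrt{2s}\le1+\frac{\sqrt l}2+\frac s{\sqrt l}\le\frac32\sqrt l\,\Big(1+\frac{es}m\Big).$$

In both cases, therefore, $d_l\ge(m/e)^l$ and $I_m^{(l)}(s)\le(e/m)^l\exp(es/m)$. The factors of $d_l$ decrease, so $d_k\ge d_l^{k/l}\ge(m/e)^k$. Thus $I_m^{(k)}(0)\le(e/m)^k$ for $k<l$. Integrating $l$ times proves the lemma. □

**Upper Bounds** We claim that

$$\|A(\mathcal L)\|\le e^{p\omega_+/n},\qquad\|DA(\mathcal L)\|\le\tfrac pn\,e^{p\omega_+/n}.\tag{17}$$

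If $\omega_+=R$, this follows from (12). Otherwise write $\alpha=\alpha_+$. For $t\ge0$,

$$\|tI+\mathcal L\|^2\le t^2+2\alpha t+R^2\le\psi(t)^2,\qquad\psi(t):=\sqrt{(t+\alpha)^2+R^2}.$$

For $0\le k\le m$, define

$$J_{k,m}=\int_0^\infty\Big(\frac{\psi(t)}t\Big)^k\,\frac{t^me^{-t}}{m!}\,dt.$$

Eq. (13) and the product rule give $\|A(\mathcal L)\|\le J_{p,n}$ and $\|DA(\mathcal L)\|\le\frac pnJ_{p-1,n-1}$.

The weight $t^me^{-t}/m!$ is a probability density, so $J_{0,m}=1$ and $J_{k,m}\le J_{m,m}^{k/m}$. Since $\alpha\ge0$, the substitution $u=t+\alpha$ gives $J_{m,m}\le e^\alpha I_m(R^2/2)$. By Lemma 2,

$$J_{k,m}\le\exp\Big(\frac km\Big(\alpha+\frac{eR^2}{2m}\Big)\Big)\qquad(m\ge2).$$

This proves (17), because $(p-1)/(n-1)\le p/n$, and $n-1\ge2$ whenever $p-1\ge1$.

Applying (17) to $C$ and $-\mathcal L$ gives $\|B(\mathcal L)\|\le e^{q\omega_-/n}$ and $\|DB(\mathcal L)\|\le\frac qne^{q\omega_-/n}$. Substitution in (16) yields (6).

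**Optimality** Take $q=1$, so that $a_j=(1-j/n)/j!$. Then

$$A(z)=e^z\Big(1-\frac zn\Big)+\frac{z^n}{n\cdot n!}\sum_{k\ge1}k\,\frac{n!\,z^k}{(n+k)!}.$$

Let $g=e^{-1/2}$, $R=gn$ and $z=iR$. As $n\to\infty$, the first term stays bounded. The $k$-th term of the sum has modulus at most $kg^k$, so the sum tends to $ig/(1-ig)^2\ne0$. Stirling's formula then gives $|A(iR)|=e^{n/2+o(n)}$.

By (11) with $z_1=z_2=iR$, this is the value of $\|\partial y/\partial b\|$ for a skew-symmetric operator of norm $R$, for which $\alpha_\pm=0$. With $c$ in place of $e/2$, eq. (6) would bound it by $e^{cn/e+o(n)}$. Hence $c\ge e/2$. □

## E PROOFS OF THEOREM 3 AND COROLLARY 1

Write $K_\delta$ for the closed $\delta$-neighbourhood of $K$. The main step is to find a scale $\delta$ at which Cauchy's estimate loses only a constant.

**Lemma 3.** *For every compact convex $K\subset\mathbb C$ with more than one point, there are $\delta>0$ and $a\in\mathbb C$ such that $|A-a|_{K_\delta}\le10^9\,\delta\,|A'|_K$.*

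*Proof.* Put $s=\sqrt{pn}$, $\rho=\sqrt{n/p}$, $H=\max_K|z+n|$ and $m=|A'|_K$. Note that $1\le\rho\le s\le n$ and $s=p\rho=n/\rho$.

**Case 1: $H\ge40s$.** By Lemma 1, all zeros $\zeta$ of $A$ satisfy $|\zeta+n|\le H/8$. On the disc $\Delta=\{|z+n|\le3H/4\}$ we thus have $|A|\le a_p(7H/8)^p$. At a point of $K$ with $|z+n|=H$, the reverse inequality holds. So $|A|_\Delta\le|A|_K$, and $|A|_K$ is attained at some $z_*\in K\setminus\Delta$. At that point,

$$\operatorname{Re}\frac{(z_*+n)A'(z_*)}{A(z_*)}=\sum_\zeta\operatorname{Re}\Big(1-\frac{\zeta+n}{z_*+n}\Big)^{-1}\ge\frac p2,$$

and hence $|A|_K\le2Hm/p$.

Take $\delta=H/(4p)$. A point $z\in K_\delta\setminus\Delta$ is joined to $K$ by a segment of length at most $\delta$. This segment stays at distance at least $H/2$ from $-n$, so $|A'/A|\le8p/(3H)$ on it. Thus $|A(z)|\le e^{2/3}|A|_K$. Altogether, $|A|_{K_\delta}\le2|A|_K\le16\delta m$.

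**Case 2: $H<40s$.** Let $\epsilon=1/2000$, $\delta=\min\{\epsilon\rho,\frac12\operatorname{diam}K\}$ and $f=A'$. We first show that

$$|f|_{K_\delta}\le5m.\tag{18}$$

Fix $z_0\in K$, and let $U$ be the closed disc of radius $\delta$ about $z_0$.

Suppose $|z_0|\le n/8$. Then $7n/8\le H<40n/\rho$, so $\rho<46$ and $\delta<1/16$. Hence $|z|\le3n/16$ on $U$. By (13) and Lemma 1, the $p-1$ zeros of $f$ have modulus greater than $n/4$. So $|f'/f|\le16$ on $U$, and $|f|_U\le e^{16\delta}m\le5m$.

Suppose instead that $|z_0|>n/8$. On $U$ we have $|z|\ge n/9$ and $|z+n-1|\le42s$. Eq. (14) with $j=1$ gives

$$|f''|\le\frac{378}\rho|f'|+\frac9{\rho^2}|f|\quad\text{on }U.$$

Let $M=m+\delta|f'|_U$. Then $|f|_U\le M$, and $\delta^2|f''|_U\le(378\epsilon+9\epsilon^2)M\le M/5$. Since $K$ is convex with diameter at least $2\delta$, it contains a point at distance exactly $\delta$ from $z_0$. Taylor's formula between these two points gives $\delta|f'(z_0)|\le2m+M/10$. Therefore

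$$M\le m+\delta|f'(z_0)|+\delta^2|f''|_U\le3m+\tfrac3{10}M.$$

So $M\le5m$, which proves (18).

If $\delta=\frac12\operatorname{diam}K$, fix any $z_0\in K$. The convex set $K_\delta$ lies within distance $3\delta$ of $z_0$, so (18) gives $|A-A(z_0)|_{K_\delta}\le15\delta m$.

Otherwise $\delta=\epsilon\rho$. Cauchy's estimate and (18) give $|f'|_K\le5m/\delta$. Eq. (14) with $j=0$ reads $pA=(z+n)f-zf'$, and $|z|\le41n$ on $K$. Using (18) once more,

$$|A|_{K_\delta}\le|A|_K+5\delta m\le40\rho m+\frac{205\rho^2m}{\delta}+5\delta m=\Big(\frac{40}\epsilon+\frac{205}{\epsilon^2}+5\Big)\delta m\le10^9\delta m.\qquad\square$$

**Proof of Theorem 3.** To prove (7), let $K=\operatorname{Num}(\mathcal L)$, which is compact and convex. If $K=\{z\}$, then $\mathcal L=zI$ and $\|DA(\mathcal L)\|=|A'(z)|$. Otherwise take $\delta$ and $a$ from Lemma 3. For $\|E\|\le1$ and complex $|t|\le\delta$, we have $\operatorname{Num}(\mathcal L+tE)\subset K_\delta$. Cauchy's estimate for $t\mapsto A(\mathcal L+tE)-aI$, together with (Q1), gives

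$$\|DA(\mathcal L)\|\le\chi\,\delta^{-1}|A-a|_{K_\delta}\le10^9\chi\,|A'|_K.$$

The same inequality holds for $B(z)=A_{qp}(-z)$. Inserting these inequalities and (Q1) in (16) gives the upper bounds in (8).

For the lower bounds, let $K$ be the set in (8), and use (11) with $z_1,z_2\in K$ and $\varepsilon\to0$. Choosing maximizers of $|A|$ and $|B|$ gives the bounds for $G_W$ and $G_b$. Choosing maximizers of $|A'|$ and $|B|$, and then of $|A|$ and $|B'|$, gives

$$G_\theta\ge\Lambda|A'|_K\big(w\xi|B|_K+\beta\big),\qquad G_\theta\ge\Lambda w\xi|A|_K|B'|_K.$$

The two right-hand sides add up to $\Phi$. □

**Proof of Corollary 1.** Skew-symmetric matrices are normal, so (11) and (16) give $\Gamma_{pq}(R)=|A|_K|B|_K$ for $K=[-iR,iR]$. For $|z|\le n/8$, expand $\log A(z)=\sum_\zeta\log(1-z/\zeta)$. The first two Taylor coefficients are $a_1$ and $a_2-a_1^2/2$, and Lemma 1 bounds the others. This gives

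$$\Big|\log A(z)-\frac pnz+\frac{pq}{2n^2(n-1)}z^2\Big|\le p\Big(\frac{4|z|}n\Big)^3.$$

For $\lambda<\infty$, it follows that $\log|A(it)|=\frac{pq}{2n^2(n-1)}t^2+o(1)$ uniformly for $|t|\le R$. The same formula holds for $B$, which proves the claim. The case $\lambda=\infty$ follows because $\Gamma_{pq}$ is non-decreasing in $R$. □

## F PROOF OF THEOREM 4

**Step 1: Unitary Embedding** The even polynomial $B(z)B(-z)-A(z)A(-z)$ has degree at most $2q$. It is $O(z^{n+1})$ with $n+1\ge2q-1$, so it is a multiple of $z^{2q}$. Put $c=0$ if $q=p$, and $c=|b_q|$ otherwise. Comparing leading coefficients gives

$$|B(it)|^2=|A(it)|^2+c^2t^{2q}\qquad(t\in\mathbb R).\tag{19}$$

Define

$$S(z)=\frac1{B(z)}\begin{pmatrix}A(z)&cz^q\\cz^q&(-1)^{q+1}A(-z)\end{pmatrix}.$$

By (Q2), $S$ is holomorphic and bounded on $\operatorname{Re}z\le0$. It is symmetric. For $\zeta\in i\mathbb R$, its rows are orthogonal and have unit length by (19), so $S(\zeta)$ is unitary. Also $S(\zeta)^*=S(-\zeta)$. Let $f$ be the first column of $S$, whose first entry is $r$.

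**Step 2: Factorization** Let $d\mu=|d\zeta|/2\pi$ on $i\mathbb R$, and put

$$g_z(\zeta)=\frac{f(\zeta)-f(z)}{\zeta-z}\in L^2(\mu;\mathbb C^2).$$

For distinct $z,z'$ in the open left half-plane, we claim that

$$\int g_z^TS^*g_{z'}\,d\mu=\frac{r(z)-r(z')}{z-z'},\qquad\|g_z\|_{L^2}^2=\frac{1-\|f(z)\|^2}{2|\operatorname{Re}z|}.\tag{20}$$

By symmetry and unitarity, the first integrand equals

$$\frac{r(\zeta)-r(z)-r(z')+f(z)^TS(-\zeta)f(z')}{(\zeta-z)(\zeta-z')}.$$

The last three terms of the numerator contribute zero, as one sees by closing the contour to the right. Closing it to the left for the first term gives the divided difference. The second identity follows by expanding $\|f(\zeta)-f(z)\|^2$ and applying Poisson's formula, since $\|f(\zeta)\|=1$.

The function $B(z)B(\zeta)g_z(\zeta)$ is a vector polynomial of degree less than $q$ in each variable. Hence $g_z=\sum_k\phi_k(z)e_k$ for a finite orthonormal system $(e_k)$, where each $B\phi_k$ is a polynomial of degree less than $q$. The matrix $U_{kl}=\int e_k^TS^*e_l\,d\mu$ has norm at most $1$, by Cauchy–Schwarz and the unitarity of $S$. Eq. (20) becomes the rational identity

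$$r(z)-r(z')=\sum_{k,l}U_{kl}\,\phi_k(z)\,(z-z')\,\phi_l(z').$$

Substitute left multiplication by $\mathcal L$ for $z$ and right multiplication by $\mathcal M$ for $z'$. These operations commute. Applying the result to $I$ gives

$$r(\mathcal L)-r(\mathcal M)=\sum_{k,l}U_{kl}\,\phi_k(\mathcal L)(\mathcal L-\mathcal M)\phi_l(\mathcal M),\tag{21}$$

whenever $B(\mathcal L)$ and $B(\mathcal M)$ are invertible.

The right-hand side is the product of the block row $(\phi_k(\mathcal L))$, the matrix $U\otimes(\mathcal L-\mathcal M)$ and the block column $(\phi_l(\mathcal M))$. Let $h(t)=\sum_k|\phi_k(it)|^2$. For dissipative $\mathcal L,\mathcal M$, (Q3) bounds the row and the column by $(\sup h)^{1/2}$ each. This gives the first inequality in (9) with constant $\sup h$. Putting $\mathcal M=\mathcal L+tE$ in (21), dividing by $t$ and letting $t\to0$ gives the second with the same constant.

**Step 3: The Constant** Let $\operatorname{Re}z\to0$ in (20). On the imaginary axis, $\operatorname{Re}(z^{q-1}\bar z^{\,q})=0$. Together with (19), this gives

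$$h(t)=\operatorname{Re}\big(f(it)^*f'(it)\big)=1-\frac{F(t)}{|B(it)|^2},\qquad F=|B|^2+\operatorname{Re}(B'\bar B)-\operatorname{Re}(A'\bar A),$$

with $A,B,A',B'$ evaluated at $it$. The function $F$ is an even polynomial with leading term $b_q^2t^{2q}$. From $A=e^zB+O(z^{n+1})$ we get $A'\bar A=(B+B')\bar B+O(t^n)$, so $F=O(t^n)$.

If $q\in\{p,p+1\}$, then $n\ge2q-1$. This forces $F=b_q^2t^{2q}$, and so $h\le1$. The constant $1$ is optimal because $r'(0)=1$.

If $q=p+2$, then $n=2q-2$, and only the coefficient of $t^{2q-2}$ remains to be found. By (19) and $2p=2q-4$, it comes entirely from $\operatorname{Re}(B'\bar B)$. It equals $b_qb_{q-1}=-q(q-1)b_q^2$. Thus

$$h(t)=1+\frac{b_q^2\,t^{2q-2}\big(q(q-1)-t^2\big)}{|B(it)|^2}.\tag{22}$$

In (Q4), take $a=-p$ and let the lower parameter tend to $-n$. Both sides terminate, and no denominator vanishes because $2p\le n$. With $m^{\underline k}=m(m-1)\cdots(m-k+1)$, we obtain

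$$|A(it)|^2=\sum_{k=0}^p\frac{p^{\underline k}\,q^{\underline k}}{k!\,n^{\underline k}\,n^{\underline{2k}}}\,t^{2k}\ge1.$$

Hence $|B(it)|\ge1$ by (19). The numerator in (22) is largest at $t^2=(q-1)^2$, where it equals $b_q^2(q-1)^{2q-1}$. Moreover,

$$b_q^{-2}=\prod_{k=0}^{q-1}(q-1+k)(2q-2-k)\ge2^q(q-1)^{2q}.$$

Therefore $h\le1+2^{-q}/(q-1)$.

The second entry of $f$ is $O(z^q)$, so (22) also gives

$$\operatorname{Re}\big(r'(it)\overline{r(it)}\big)=1+q(q-1)b_q^2t^{2q-2}+O(t^{2q-1}).$$

Since $|r(it)|\le1$, we have $|r'(it)|>1$ for small $t\ne0$. Multiplication by $it$ on $\mathbb C=\mathbb R^2$ is dissipative, so the best constant exceeds $1$ when $q=p+2$.

Finally, $\|r(\mathcal L)\|\le1$ by (Q2) and (Q3), and $\|\sigma(Wx+b)\|\le\|W\|\|x\|+\|b\|$. Together with (9), these give (10). □
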